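\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\orth}{orth}

\title{On the exact convergence of group-sparse autoencoders\\ at nearly linear sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theodosis et al.\ (2021) analyzed a shallow group-sparse autoencoder on data in $\R^n$ with at most $\log n$ active groups. Their convergence theorem uses infinite data, an approximate gradient, and a start within $O(1/\log n)$ of the generating matrix. For sign-symmetric codes, we prove that the same network converges linearly to a neighborhood of that matrix with up to order $n/\log n$ active groups. We use the exact gradient, finite batches, and a start that may be only weakly correlated with the truth. The radius of our neighborhood is sharp. We then show that refitting the active units by least squares removes the error entirely: for a dictionary of $\Gamma$ groups of fixed size, training on one fixed set of $O(\Gamma\log^4(n\Gamma))$ examples converges linearly to the generating subspaces. At least $\Gamma$ examples are needed for the fit to be unique. Even for ordinary sparsity, the earlier convergence guarantee at this sparsity level needs more data as the target error decreases, and has a positive error floor. Finally, under stronger hypotheses that still allow nearly linear sparsity, a valid start can be computed in polynomial time.
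\end{abstract}

\section{Introduction}

Unfolding a sparse coding algorithm produces a network whose weights have a meaning: they estimate the dictionary that generated the data \citep{GL10}. When the code is group-sparse \citep{EKB10}, each group of weights represents a subspace. Networks of this kind have recently been used to extract multidimensional features from large models \citep{DM26,Fel26}. Interpreting their weights requires knowing that training finds the generating subspaces.

The theory of autoencoder training \citep{RMB18,NWH19} builds on the analysis of sparse coding by \citet{AGM15}, which stops near $\sqrt n$ active units in dimension $n$. \citet{TTT21} introduced the group-sparse autoencoder and stated a convergence theorem for at most $\log n$ active groups. \citet{CSX25} prove feature recovery for a different training rule, based on bias adaptation, without groups. More is known about alternating minimization, again without groups. It recovers the dictionary exactly below sparsity $\sqrt n$ \citep{AAJ16,RLH19}. \citet{RS23} reach sparsity of order $n/\log n$, but their accuracy has a positive floor, and accuracy $\delta_\star$ costs a fresh batch of size proportional to $\delta_\star^{-2}$ at every step.

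We therefore ask: \emph{can gradient descent on a group-sparse autoencoder achieve nearly linear sparsity, nearly linear sample size, and zero error at the same time?} It can, provided the encoder refits its active units. The contributions are as follows.

\textbf{Convergence at nearly linear sparsity.} Theorem~\ref{thm:nbhd} treats the network and loss of \citet{TTT21}. It raises the number of active groups from $\log n$ to order $n/\log n$, and dispenses with the gradient approximation and with infinite data.

\textbf{The size of the neighborhood.} Proposition~\ref{prop:bias} computes the offset at which the shallow network settles. It shows that the radius in Theorem~\ref{thm:nbhd} is attained.

\textbf{Exact convergence from a fixed sample.} Theorem~\ref{thm:exact} shows that the refitted network converges to the generating subspaces, from a data set of size nearly linear in the number of groups.

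\textbf{Initialization from data.} Theorem~\ref{thm:init} supplies a start in polynomial time, under additional hypotheses.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For $U=[U_1\cdots U_\Gamma]$, the submatrix $U_S$ consists of the groups in $S\subset[\Gamma]=\{1,\dots,\Gamma\}$, and $\|U\|_{\max}=\max_g\|U_g\|$. The map $\off$ sets the diagonal blocks of a square block matrix to zero, so $\|\off(M)\|\le2\|M\|$. Objects indexed by $S$ are padded with zeros when needed.

\section{Group-sparsity and dictionary recovery}

\subsection{Generative model}
The generating matrix $A^*\in\R^{n\times m}$ has $\Gamma$ groups of $d$ orthonormal columns each, so $m=d\Gamma$. The examples are independent copies of
\[
y=A^*x=\sum_{g\in S}A_g^*x_g ,
\]
where $S$ is a uniformly random subset of $[\Gamma]$ of size $\gamma\ge1$. Put
\[
p=\frac\gamma\Gamma,\qquad p_2=\frac{\gamma-1}{\Gamma-1},\qquad
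\mu=\max_{g\ne h}\|A_g^{*T}A_h^*\|,\qquad \theta=p\|A^*\|^2 .
\]
The parameter $\theta$ measures the average interference between active groups. It equals $\gamma d/n$ for a tight frame.

\subsection{Measuring recovery}
All weight matrices $A$ will have orthonormal groups. The losses below are invariant under rotations within a group, so we compare the projectors $P_g=A_gA_g^T$ and $P_g^*=A_g^*A_g^{*T}$:
\[
\dist(A,A^*)=\max_g\|P_g-P_g^*\| .
\]
After a suitable rotation of each group, $\|A_g-A_g^*\|_F^2\le2d\,\dist(A,A^*)^2$.

Fewer than $m$ examples never determine the subspaces by exact fit. In that case some $v\neq0$ is orthogonal to all the codes. For every $a\in\R^n$, the matrix $A^*+av^T$ then reproduces the data with the same supports, and for small generic $a$ it has different subspaces.

\section{Group-sparse autoencoders and their gradient dynamics}

\subsection{Two autoencoders}
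The Group ReLU is $\sigma_\lambda(t)=(1-\lambda/\|t\|)_+\,t$ for $t\in\R^d$. The \emph{shallow} encoder of \citet{TTT21} is $\hat x_g=\sigma_\lambda(A_g^Ty)$. Its active set is $\hat S=\{g:\|A_g^Ty\|>\lambda\}$.

The \emph{refitted} encoder keeps $\hat S$ and outputs the least-squares code $\hat x=A_{\hat S}^{+}y$. When $\|A_{\hat S}^TA_{\hat S}-I\|<1$, this is the limit of appending the tied layers $\hat x\mapsto\hat x+A_{\hat S}^T(y-A_{\hat S}\hat x)$ to the shallow encoder.

In both cases the loss $\mathcal L(A)$ is the average of $\frac12\|y-A\hat x\|^2$ over a batch of $N$ examples. We differentiate it exactly, through the encoder and the decoder. To keep the groups orthonormal we use the Riemannian gradient step
\begin{equation}\label{eq:step}
A_g^{k+1}=\orth\Big(A_g^k-\frac\eta p\,(I-P_g^k)\nabla_{A_g}\mathcal L(A^k)\Big),\qquad 0<\eta\le1 .
\end{equation}
Here $\orth$ returns an orthonormal basis of the column space. The bias $\lambda$ stays constant. On the events in our theorems, the loss is differentiable at every iterate.

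\subsection{Convergence analysis}

Let $\alpha\in(0,1]$ and $0<\lambda\le\alpha B_{\min}/4$, where $B_{\min}$ and $B_{\max}$ bound the codes as below. Fix
\[
K\ge\max\{2,d,B_{\max},1/\alpha,1/\lambda\},\qquad \ell=\log(nmN),\qquad 0<c\le K^{-C_0},
\]
where $C_0$ is a sufficiently large absolute constant. The symbols $\lesssim$ and $O(\cdot)$ hide factors bounded by an absolute power of $K$. These factors do not depend on $c$ or $C_0$.

\textbf{Assumptions.}
\begin{enumerate}
\item \emph{Codes.} Given $S$, each $g\in S$ satisfies $B_{\min}\le\|x_g\|\le B_{\max}$ and $\E[x_gx_g^T\mid S]=I$. The conditional law of $x$ is unchanged when any one group $x_g$ is negated.
\item \emph{Dictionary.} $\mu\le c/\ell$ and $\theta\le c/\ell$.
\item \emph{Initialization.} $A^0$ is independent of the batches, and $\sigma_{\min}(A_g^{*T}A_g^0)\ge\alpha$ for all $g$. The quantities $\|A_g^{0T}A_h^0\|$ and $\|A_g^{0T}A_h^*\|$ for $g\ne h$, and $p\|A^0\|^2$, are at most $c/\ell$.
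\item \emph{Batch size.} $\zeta:=\sqrt{\Gamma\ell/N}\le c/\ell$.
\end{enumerate}

Suppose that $K$ and $c$ are fixed and that $\Gamma$ and $N$ are polynomial in $n$. For an incoherent tight frame, or for independent uniformly random groups with $m\ge n$, Assumption 2 allows $\gamma$ of order $n/\log n$. Assumption 3 allows any fixed correlation $\alpha>0$.

A start with $\|A^0-A^*\|_{\max}\le\delta_0$ has coherences at most $\mu+2\delta_0$ and satisfies $p\|A^0\|^2\le2\theta+2\gamma\delta_0^2$. So, up to constants, Assumption 3 covers the regime $\gamma\le\log n$, $\max(\mu,\delta_0)=O(1/\log n)$ of \citet{TTT21}. The sign symmetry and the bound on $\theta$ are additions to their hypotheses.

\textbf{Support recovery.} For weights $A$, write $C_g=A_g^{*T}A_g$ and $L=\max(\|A\|,\|A^*\|)$. Call $A$ \emph{$\eps$-regular} if
\[
\sigma_{\min}(C_g)\ge\frac\alpha2,\qquad pL^2\le\frac{\eps^2}{\ell},\qquad
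\|U_g^TU'_h\|\le\frac\eps\ell\quad\text{for } g\ne h,\ \ U,U'\in\{A,A^*\}.
\]
We take $\eps=c^{1/4}$ unless stated otherwise. The next two results also hold for every smaller $\eps$.

An event is \emph{likely} if it fails with probability at most $e^{-\omega\ell}$, where the absolute constant $\omega$ can be made as large as needed by enlarging the hidden factors. Thus an intersection of $e^{O(\ell)}$ likely events is likely, where constants in exponents are always absolute.

\begin{proposition}[Conditioning of the active groups]\label{prop:cond}
Let $A$ be $\eps$-regular. It is likely that all four matrices $H=\off(U^TU')$, with $U,U'\in\{A,A^*\}$, satisfy
\begin{equation}\label{eq:good}
\|H_{S,S}\|\lesssim\eps,\qquad \max_{g\in[\Gamma]}\|H_{g,S}\|\lesssim\eps/\sqrt\ell .
\end{equation}
\end{proposition}

We call such a support \emph{good}. For a good support, the Gram matrices of $A_S$ and $A_S^*$ have their spectra in $[1/2,2]$.

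\begin{lemma}[Support recovery]\label{lem:supp}
Let $A$ be $\eps$-regular, let $S$ be good, and put $\xi_g=A_g^Ty-C_g^Tx_g$. Given $S$, it is likely that $\max_{g\in[\Gamma]}\|\xi_g\|\lesssim\eps$. In that case $\|A_g^Ty\|\ge3\lambda/2$ for $g\in S$ and $\|A_g^Ty\|\le\lambda/2$ for $g\notin S$, so $\hat S=S$.
\end{lemma}

Both results are proved in Appendix A by standard methods.

\textbf{Descent property.} We describe each subspace as a graph over the true one. Set
\[
T_g=(I-P_g^*)A_gC_g^{-1},\qquad\text{so that}\qquad A_g=(A_g^*+T_g)C_g .
\]
The matrix $T_g$ does not depend on the basis $A_g$. Its singular values are the tangents of the principal angles, so $\dist(A,A^*)\le\|T\|_{\max}$. We also use the mixed norm
\[
\|T\|_\diamond=\|T\|_{\max}+\sqrt{p/\ell}\,\|T\| .
\]
The next theorem says that both networks perform Oja's subspace iteration \citep{Oja89} on every group, up to a controlled error.

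\begin{theorem}[Gradient direction]\label{thm:grad}
Let $A$ be $\eps$-regular and independent of the batch, and let Assumptions 1 and 4 hold. For either network, define $E$ by
\[
-\tfrac1p(I-P_g)\nabla_{A_g}\mathcal L(A)=(I-P_g)P_g^*A_g+E_g .
\]
With probability at least $1-e^{-10\ell}$,
\begin{equation}\label{eq:err}
\|E\|_{\max}\lesssim pL^2+\zeta,\qquad \|E\|\lesssim\eps L ,
\end{equation}
and for the refitted network also $\|E\|_\diamond\lesssim\eps\|T\|_\diamond$.
\end{theorem}

The proof is in Appendix B. Summing the interference over the active groups would lose a power of $\gamma$. We avoid this loss with a chain rule on the cube of signs (Lemma~\ref{lem:chain}), which carries spectral-norm bounds through the nonlinear activation.

We can now state the main results, which are proved in Appendix C. Put $k_0=\lceil32\ell/\eta\rceil$.

\begin{theorem}[Convergence to a neighborhood]\label{thm:nbhd}
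Under Assumptions 1--4, train the shallow network by \eqref{eq:step} on independent batches. For every $\bar k$, with probability at least $1-\bar ke^{-10\ell}$, all $k\le\bar k$ satisfy
\[
\dist(A^k,A^*)\le\frac2\alpha\Big(1-\frac\eta8\Big)^k+O\bigg(\frac{\gamma\|A^*\|^2}{\Gamma}+\sqrt{\frac{\Gamma\ell}{N}}\bigg).
\]
\end{theorem}

\begin{proposition}[Offset of the shallow network]\label{prop:bias}
In Theorem~\ref{thm:nbhd}, let $d=1$ and let the active codes be $\pm1$. With the same probability, for all $2k_0\le k\le\bar k$ and all $g$,
\[
T_g^k=\beta_g+O(\eps\theta+\zeta),\qquad \beta_g=(3\lambda-2)\,p_2\,(I-P_g^*)A^*A^{*T}A_g^* .
\]
\end{proposition}

The offset can be of order $\theta$. Let $n\le\Gamma\le n^{O(1)}$ and $\gamma\ge2$. Draw $b,A_2^*,\dots,A_\Gamma^*$ independently and uniformly from the unit sphere of $e_n^\perp$, and set $A_1^*=(b+e_n)/\sqrt2$. Standard concentration gives, with high probability,
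\[
\mu\lesssim\sqrt{\log n/n},\qquad \|A^*\|^2\asymp\sum_{h\ge2}(b^TA_h^*)^2\asymp\Gamma/n .
\]
The inner product of $\beta_1$ with $(b-e_n)/\sqrt2$ is $\frac12(3\lambda-2)p_2\sum_{h\ge2}(b^TA_h^*)^2$, whose magnitude is of order $\theta$. Take $\alpha=1$, $\lambda=1/4$, $c$ small and $\zeta\le\eps\theta$. The shallow network then settles at distance of order $\theta\asymp\gamma/n$, even when it starts at $A^*$. Refitting removes this offset.

\begin{theorem}[Exact convergence]\label{thm:exact}
Under Assumptions 1--4, draw $k_0$ batches once, and train the refitted network by \eqref{eq:step}, cycling through them. With probability at least $1-2k_0e^{-10\ell}$,
\[
\dist(A^k,A^*)\le\frac{2\sqrt m}{\alpha}\Big(1-\frac\eta8\Big)^k\qquad\text{for every }k\ge0 .
\]
Moreover, $\hat S=S$ for every training example and every $k\ge k_0$. For $\eta=1$ and fixed $K$ and $c$, a total of $O(\Gamma\log^4(n\Gamma))$ examples suffices.
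\end{theorem}

\textbf{Comparison with prior work.} Table~\ref{tab} lists the closest local guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & Groups & Sparsity $\gamma$ & Examples & Final error\\
\midrule
\citet{TTT21} & yes & $\log n$ & infinite & positive\\
\citet{NWH19} & no & $\tilde O(\sqrt n)$ & infinite & positive\\
\citet{AAJ16} & no & $\tilde O(n^{1/6})$ & $\tilde O(m^2)$ & zero\\
\citet{RLH19} & no & $\tilde O(\sqrt n)$ & $\tilde O(m\gamma^2)$ per step & zero\\
\citet{RS23} & no & $O(n/\log(n/\delta_\star))$ & $\mathrm{poly}(m)/\delta_\star^{2}$ per step & $\delta_\star$\\
\midrule
Theorem~\ref{thm:nbhd} & yes & $O(n/\log n)$ & $\tilde O(m/\zeta^2)$ per step & $O(\gamma/n+\zeta)$\\
Theorem~\ref{thm:exact} & yes & $O(n/\log n)$ & $O(m\log^4n)$ in total & zero\\
\bottomrule
\end{tabular}
\caption{Guarantees for incoherent, nearly tight dictionaries with $m=O(n)$ and fixed $K$. The symbol $\tilde O$ hides logarithmic factors.}\label{tab}
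\end{table}

\textbf{(a)} For fixed $K$, $\gamma\le\log n$, $\|A^*\|=O(1)$ and large batches, Theorem~\ref{thm:nbhd} gives the squared radius $O(d\log^2n/\Gamma^2)$ stated by \citet{TTT21}. Their bound has no factor depending on $\|A^*\|$. Proposition~\ref{prop:bias} shows that the exact gradient requires one. We use none of their estimates.

\textbf{(b)} The closest work to Theorem~\ref{thm:exact} is \citet{RS23}. Assumptions 2 and 3 are group versions of their conditions. For $d=1$, the refitted step is close to the online dictionary learning update that they analyze. Tracking a column norm together with a spectral norm comes from their work and from \citet{AGM15}. They also handle nonuniform supports, which we do not. They suggest that batches of order $m\log m/\delta_\star$ should suffice, and Theorem~\ref{thm:exact} removes the dependence on $\delta_\star$ altogether. Two facts make this possible. The sampling error is proportional to the current error, and after one pass every batch defines a contraction that can be reused.

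\section{Initialization from data}

\begin{theorem}[Computing a start]\label{thm:init}
Let Assumption 1 hold and take $\alpha=1/2$. Suppose that, given $S$, the active codes are independent draws from a fixed law with
\begin{equation}\label{eq:nondeg}
\E[(v^Tx_g)^2x_gx_g^T]\succeq K^{-1}\|v\|^2I\qquad\text{for all }v\in\R^d .
\end{equation}
Suppose also that $\mu\le c/(\|A^*\|\ell^{7/2})$ and $\theta\le c^2/(\|A^*\|^2\ell^6)$. There is an algorithm, using time and examples polynomial in $nmN$, whose output satisfies Assumption 3 up to a permutation of the groups, with probability at least $1-e^{-10\ell}$.
\end{theorem}

Condition \eqref{eq:nondeg} always holds for $d=1$, and it holds for every rotation-invariant law when $K\ge3$. For fixed $K$ and an incoherent dictionary of bounded spectral norm with $m\ge n$, Theorems~\ref{thm:exact} and~\ref{thm:init} therefore recover the subspaces from data alone for $\gamma$ up to order $n/\log^6n$. The nearly linear sample bound applies only to the training stage.

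The algorithm is given in Appendix D. It follows the plan of \citet{NW23}: estimate the span of each support from a weighted covariance, intersect the spans, and refine. They treat $d=1$ and nearly tight dictionaries with coherence $\tilde O(n^{-1/2})$ and the restricted isometry property. We subtract an exact correction from the weighted covariance, which lets us allow groups and inverse-polylogarithmic coherence.

\section{Conclusions}

The shallow group-sparse autoencoder learns its generating subspaces at nearly linear sparsity, up to an error of order $\gamma\|A^*\|^2/\Gamma$ that more data cannot remove in general. Refitting the active units eliminates this error, using a fixed sample of nearly minimal size. Our results do not cover noisy data, nonuniform supports, or training from a purely random start.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2016)]{AAJ16} A.~Agarwal, A.~Anandkumar, P.~Jain, P.~Netrapalli. Learning sparsely used overcomplete dictionaries via alternating minimization. \emph{SIAM J. Optim.}, 2016.
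\bibitem[Arora et~al.(2015)]{AGM15} S.~Arora, R.~Ge, T.~Ma, A.~Moitra. Simple, efficient, and neural algorithms for sparse coding. \emph{COLT}, 2015.
\bibitem[Bajwa et~al.(2015)]{BDC15} W.~Bajwa, M.~Duarte, R.~Calderbank. Conditioning of random block subdictionaries with applications to block-sparse recovery and regression. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem[Boucheron et~al.(2013)]{BLM13} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem[Chen et~al.(2025)]{CSX25} S.~Chen, H.~Sheen, X.~Xiong, T.~Wang, Z.~Yang. Taming polysemanticity in LLMs: provable feature recovery via sparse autoencoders. arXiv:2506.14002.
\bibitem[Chr\'etien and Darses(2012)]{CD12} S.~Chr\'etien, S.~Darses. Invertibility of random submatrices via tail decoupling and a matrix Chernoff inequality. \emph{Statist. Probab. Lett.}, 2012.
\bibitem[Dalili and Mahdavi(2026)]{DM26} S.~A.~Dalili, M.~Mahdavi. Subspace-aware sparse autoencoders for effective mechanistic interpretability. arXiv:2606.06333.
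\bibitem[Eldar et~al.(2010)]{EKB10} Y.~Eldar, P.~Kuppinger, H.~B\"olcskei. Block-sparse signals: uncertainty relations and efficient recovery. \emph{IEEE Trans. Signal Process.}, 2010.
\bibitem[Fel et~al.(2026)]{Fel26} T.~Fel et al. Structuring sparsity: block-sparse featurizers capture visual concept manifolds. arXiv:2606.25234.
\bibitem[Gregor and LeCun(2010)]{GL10} K.~Gregor, Y.~LeCun. Learning fast approximations of sparse coding. \emph{ICML}, 2010.
\bibitem[Hardt and Price(2014)]{HP14} M.~Hardt, E.~Price. The noisy power method: a meta algorithm with applications. \emph{NeurIPS}, 2014.
\bibitem[Nguyen et~al.(2019)]{NWH19} T.~Nguyen, R.~Wong, C.~Hegde. On the dynamics of gradient descent for autoencoders. \emph{AISTATS}, 2019.
\bibitem[Novikov and White(2023)]{NW23} A.~Novikov, S.~White. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855.
\bibitem[Oja(1989)]{Oja89} E.~Oja. Neural networks, principal components, and subspaces. \emph{Int. J. Neural Syst.}, 1989.
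\bibitem[Rambhatla et~al.(2019)]{RLH19} S.~Rambhatla, X.~Li, J.~Haupt. NOODL: provable online dictionary learning and sparse coding. \emph{ICLR}, 2019.
\bibitem[Rangamani et~al.(2018)]{RMB18} A.~Rangamani et al. Sparse coding and autoencoders. \emph{ISIT}, 2018.
\bibitem[Ruetz and Schnass(2023)]{RS23} S.~Ruetz, K.~Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768.
\bibitem[Theodosis et~al.(2021)]{TTT21} E.~Theodosis, B.~Tolooshams, P.~Tankala, A.~Tasissa, D.~Ba. On the convergence of group-sparse autoencoders. arXiv:2102.07003.
\bibitem[Tropp(2012)]{Tr12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\end{thebibliography}

\section*{Appendix A: Norm bounds}

Write $\E_g$ for expectation given $g\in S$. Likely events remain likely under this conditioning, since $p\ge1/\Gamma$. Restricting a quantity of size $e^{O(\ell)}$ to a likely event changes its mean by at most $pe^{-10\ell}$. We call such a change \emph{negligible}. Regularity gives $\Gamma\ge\ell/\eps^2$, so every hidden factor is at most $\Gamma/4$.

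\subsection*{Random supports}
We use two inequalities from \citet{Tr12}.

\emph{Chernoff.} For independent positive semidefinite $D\times D$ matrices $X_i$ of norm at most $R$, we have $\Pr(\|\sum X_i\|\ge t)\le D2^{-t/R}$ whenever $t\ge2e\|\sum\E X_i\|$.

\emph{Bernstein}, in the following form. Let $Z$ have dimensions $e^{O(\ell)}$, with $\|Z\|\le R$ and $\|\E ZZ^T\|,\|\E Z^TZ\|\le v$. Then the mean of $N$ independent copies is likely within $O(\sqrt{v\ell/N}+R\ell/N)$ of $\E Z$.

In the Bernoulli model, each group is active independently with probability $p$. The mode of $|S|$ is then $\gamma$, which has probability at least $1/(\Gamma+1)$. So a property of $S$ that is likely in the Bernoulli model is likely in ours. For a fixed $U$ with at most $n+m$ rows, Chernoff's inequality for $\sum_{g\in S}U_gU_g^T$ shows that in both models it is likely that
\begin{equation}\label{eq:chern}
\|U_S\|\lesssim\sqrt p\,\|U\|+\sqrt\ell\,\|U\|_{\max}.
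\end{equation}
Since $p_2\le p$, fixed matrices $U$ and $W$ satisfy
\begin{equation}\label{eq:pair}
\E_g\|U_{S\setminus g}^TW\|_F^2\le p\|U\|^2\|W\|_F^2 .
\end{equation}
If $M(S)$ is supported on $S\times S$ and has norm at most $\kappa$, then $|v^TMv'|\le\kappa\|v_S\|\|v'_S\|$. Cauchy--Schwarz gives
\begin{equation}\label{eq:avg}
\|\E M(S)\|\le p\kappa .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
We use decoupling and Chernoff's inequality as in \citet{CD12}; see \citet{BDC15} for block dictionaries. Work in the Bernoulli model. The matrix $H$ has norm at most $2L^2$, its block rows and columns have norm at most $L$, and its blocks have norm at most $\eps/\ell$. Applying \eqref{eq:chern} to each block row gives the second bound in \eqref{eq:good}.

Fix $J\subset[\Gamma]$. By \eqref{eq:chern}, it is likely that $\|H_{[\Gamma],S\setminus J}\|\lesssim\sqrt pL^2+\sqrt\ell L$ and that the block rows of this matrix have norm $O(\eps/\sqrt\ell)$. The set $S\cap J$ is independent of $S\setminus J$. Applying \eqref{eq:chern} to the transpose, it is likely that
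\[
\|H_{S\cap J,S\setminus J}\|\lesssim pL^2+\sqrt{p\ell}\,L+\eps\lesssim\eps .
\]
For uniformly random $J$ we have $H_{S,S}=4\E_JH_{S\cap J,S\setminus J}$. By Fubini's theorem and Markov's inequality, it is likely that the displayed bound fails for at most an $e^{-10\ell}$ fraction of the sets $J$. Those sets contribute at most $8L^2e^{-10\ell}\le\eps$.
\end{proof}

\begin{lemma}[Sampling error]\label{lem:samp}
Let $f\in\R^n$ and $h\in\R^m$ be functions of $(S,x)$, with $h$ supported on $S$. Suppose that
\[
\|f\|\lesssim\nu\sqrt\gamma,\qquad \max_g\|h_g\|\lesssim1,\qquad \|\E ff^T\|\lesssim p\Lambda^2,\qquad \|\E hh^T\|\lesssim p .
\]
Then $W=\frac1{pN}\sum_{i=1}^N(f_ih_i^T-\E fh^T)$ likely satisfies $\|W\|_{\max}\lesssim\nu\zeta$ and $\|W\|\lesssim(\nu+\Lambda)\zeta$.
\end{lemma}
\begin{proof}
Apply Bernstein's inequality. For one group, $R\lesssim\nu\sqrt\gamma$ and $v\lesssim p\gamma\nu^2$. For the whole matrix, $R\lesssim\nu\gamma$ and $v\lesssim p\gamma(\nu^2+\Lambda^2)$. Finally, $\gamma\ell/(pN)=\zeta^2\le1$.
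\end{proof}

\subsection*{Random signs}
By Assumption 1 we may write $x_g=s_g\bar x_g$, where $s$ is uniform on $\{\pm1\}^S$ given $(S,\bar x)$. For a vector-valued function $f$ of $s$, let $D_jf(s)=\frac12(f(s)-f(s^{(j)}))$, where $s^{(j)}$ has its $j$-th sign flipped. Let $Df$ be the matrix with columns $D_jf$. For example, $\|Dx\|\le B_{\max}$.

For real-valued $f$ we have $\operatorname{Var}_sf\le\E_s\|Df\|^2$. If $\|Df\|\le\kappa$ everywhere, then $\Pr(|f-\E_sf|>t)\le2e^{-t^2/(4\kappa^2)}$ \citep[Theorems 3.1 and 5.3]{BLM13}. An odd function has mean zero. Hence, for odd vector-valued $f$,
\begin{equation}\label{eq:poin}
\|\E_sff^T\|\le\E_s\|Df\|^2 ,
\end{equation}
and for odd $f$ with values in $\R^d$,
\begin{equation}\label{eq:conc}
\sup_s\|Df(s)\|\le\kappa\quad\Longrightarrow\quad \|f\|\lesssim\kappa\sqrt\ell\ \text{ is likely}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:supp}]
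We have $\xi_g=\off(A^TA^*)_{g,S}\,x$. By \eqref{eq:good}, $\|D\xi_g\|\lesssim\eps/\sqrt\ell$, so \eqref{eq:conc} gives $\|\xi_g\|\lesssim\eps$. This is at most $\lambda/2$. For $g\in S$ we also have $\|C_g^Tx_g\|\ge\alpha B_{\min}/2\ge2\lambda$.
\end{proof}

\begin{lemma}[Chain rule]\label{lem:chain}
Let $f=(f_g)_{g\in S}$, where each $f_g$ has at most $2d$ coordinates. Suppose that $\|Df(s)\|\le\kappa$ at a point $s$. Let the first two derivatives of a map $\Phi$ have norm at most $a$ within distance $2\kappa$ of every $f_g(s)$. Then at $s$,
\[
\big\|D\big(\Phi(f_g)\big)_{g\in S}\big\|\le a\kappa+a\sqrt{2d}\,\kappa^2 .
\]
\end{lemma}
\begin{proof}
By Taylor's theorem, $D_j\Phi(f_g)=\Phi'(f_g)D_jf_g+R_{gj}$, where $\|R_{gj}\|\le aW_{gj}$ and $W_{gj}=\|D_jf_g\|^2$. The linear terms form a block diagonal matrix times $Df$, of norm at most $a\kappa$. The column sums of $W$ are at most $\kappa^2$. Its row sums are $\|Df_g\|_F^2\le2d\kappa^2$. Schur's test gives $\|R\|\le a\|W\|\le a\sqrt{2d}\,\kappa^2$.
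\end{proof}

\section*{Appendix B: Gradient estimates}

We prove Theorem~\ref{thm:grad}. Put $\vartheta=pL^2$, $H=\off(A^TA)$, $H'=\off(A^TA^*)$ and $C=\diag(C_g)$. We will use the following fact. Multiplying each group $M_g$ of a matrix by $I-P_g$, or each by $I-P_g^*$, increases $\|M\|$ by at most $L\|M\|_{\max}$. This holds because $[P_gM_g]_g=A\diag(A_g^TM_g)$.

\subsection*{The shallow network}
\emph{Formula for the gradient.} Fix a smooth $\chi$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Let $\phi(t)=t-\lambda\chi(\|t\|/\lambda)\,t/\|t\|$. This map is odd, equals $\sigma_\lambda$ for $\|t\|\ge\lambda$, and has its first three derivatives bounded by $O(1)$. For $g\in S$ define
\begin{gather*}
t_g=A_g^Ty,\qquad t_g^0=C_g^Tx_g,\qquad u_g=\phi(t_g),\qquad e_g=u_g-\phi(t_g^0),\\
F_g=\sum_{h\in S\setminus g}A_hu_h,\qquad b_g=A_g^TF_g=H_{g,S}u,\qquad w_g=\phi'(t_g)b_g .
\end{gather*}
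Set these to zero for $g\notin S$. All of them are odd in $s$.

Suppose that the conclusion of Lemma~\ref{lem:supp} holds, and let $r=y-Au$. The negative gradient of one example is $ru_g^T+yr^TA_g\phi'(t_g)$ for $g\in S$, and zero otherwise. We have $A_g^Tr=t_g-u_g-b_g$. The symmetric matrix $\phi'(t_g)$ fixes $t_g$, and $t_g-u_g$ is parallel to $t_g$. Hence $\phi'(t_g)A_g^Tr=t_g-u_g-w_g$. Also $(I-P_g)r=(I-P_g)(y-F_g)$. The projected negative gradient is therefore $(I-P_g)Z_g$, where
\begin{equation}\label{eq:Z}
Z_g=yt_g^T-F_gu_g^T-yw_g^T,\qquad\text{that is,}\qquad Z=A^*xt^T-A\off(uu^T)-A^*xw^T .
\end{equation}

\emph{Second moments.} Fix a good $S$ and $\bar x$. Then $\|Dt\|,\|Dt^0\|\lesssim1$ and $\|D\xi_S\|\lesssim\eps$. Lemma~\ref{lem:chain} gives $\|Du\|\lesssim1$ everywhere. Hence $\|Db\|\lesssim\eps$ and $\|Db_g\|\lesssim\eps/\sqrt\ell$. Let $\Omega$ be the event that $S$ is good and all $\|\xi_g\|$ and $\|b_g\|$ are $O(\eps)$. By \eqref{eq:conc} it is likely, also given a good $S$ and $\bar x$.

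Write $e_g=\eps\Phi(t_g^0,\xi_g/\eps)$ and $w_g=\eps\Psi(t_g,b_g/\eps)$, where
\[
\Phi(a,v)=\frac{\phi(a+\eps v)-\phi(a)}{\eps},\qquad\Psi(a,v)=\phi'(a)v .
\]
The first two derivatives of both maps are $O(1+\|v\|)$. Lemma~\ref{lem:chain} gives $\|De\|,\|Dw\|\lesssim\eps$ on $\Omega$. Elsewhere these norms are at most $e^{O(\ell)}$. By \eqref{eq:poin},
\begin{equation}\label{eq:mom}
\|\E_stt^T\|,\ \|\E_suu^T\|\lesssim1,\qquad \|\E_see^T\|,\ \|\E_sww^T\|\lesssim\eps^2 .
\end{equation}
We may compute $\E[Z1_\Omega]$ by restricting only to good supports, since the difference is negligible.

\emph{The mean in spectral norm.} Fix a good $S$. First, $\E[xt^T\mid S]=A_S^{*T}A_S=C_{S,S}+O(\eps)$. Second, $\|\E[xw^T\mid S]\|\lesssim\eps$ by \eqref{eq:mom} and Cauchy--Schwarz. Third, $u=\phi(t^0)+e$, and distinct groups of $\phi(t^0)$ are uncorrelated by sign symmetry. So \eqref{eq:mom} gives $\|\E[\off(uu^T)\mid S]\|\lesssim\eps$. By \eqref{eq:avg},
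\begin{equation}\label{eq:meanop}
\|p^{-1}\E[Z1_\Omega]-A^*C\|\lesssim\eps L .
\end{equation}

\emph{The mean of one group.} The first term of $Z_g$ satisfies
\[
\E_g[yt_g^T]=\Big(P_g^*+p_2\sum_{h\ne g}P_h^*\Big)A_g=A_g^*C_g+O(\vartheta).
\]
Let $z_g=A_g^*x_g$, and fix a unit vector $v\in\R^n$. On good supports, $\|D(v^TF_g)\|\lesssim\|A_{S\setminus g}^Tv\|$. By \eqref{eq:pair} and \eqref{eq:poin}, each of
\[
v^TF_g,\qquad b_g,\qquad v^T(y-z_g),\qquad \xi_g,\qquad e_g
\]
has mean square $O(\vartheta)$ under $\E_g$. For $b_g$, let $v$ run over the columns of $A_g$. For $e_g$, use $\|e_g\|\lesssim\|\xi_g\|$. Since $\phi$ is Lipschitz, we also have
\[
|D_g(v^TF_g)|\lesssim\sum_{h\in S\setminus g}\|A_h^Tv\|\|A_h^Tz_g\|\lesssim\|A_{S\setminus g}^Tv\|\,\|A_{S\setminus g}^TA_g^*\|_F .
\]
By \eqref{eq:pair}, both $\E_g|D_g(v^TF_g)|$ and $\E_g\|D_gb_g\|$ are $O(\vartheta)$. Now expand
\begin{align*}
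(v^TF_g)u_g&=(v^TF_g)\phi(t_g^0)+(v^TF_g)e_g,\\
(v^Ty)w_g&=(v^Tz_g)\phi'(t_g^0)b_g+(v^Tz_g)\big(\phi'(t_g)-\phi'(t_g^0)\big)b_g+v^T(y-z_g)\,w_g .
\end{align*}
The factors $\phi(t_g^0)$ and $(v^Tz_g)\phi'(t_g^0)$ are odd functions of $s_g$ alone. In the first term of each line we may therefore replace $v^TF_g$ and $b_g$ by $D_g(v^TF_g)$ and $D_gb_g$ without changing the mean. These two terms have mean $O(\vartheta)$. The other three have mean $O(\vartheta)$ by Cauchy--Schwarz. Thus
\begin{equation}\label{eq:meancol}
\|p^{-1}\E[Z1_\Omega]-A^*C\|_{\max}\lesssim\vartheta .
\end{equation}

\emph{Sampling.} It is likely that all $N$ examples lie in $\Omega$. Write
\[
Z=yt^T-yw^T-(Au)u^T+A\diag(u_gu_g^T).
\]
After multiplication by $1_\Omega$, the first three terms satisfy the hypotheses of Lemma~\ref{lem:samp} with $\nu=1$ and $\Lambda=L$, by \eqref{eq:mom} and \eqref{eq:avg}. For the last term, apply Bernstein's inequality to each $u_gu_g^T1_\Omega$, with $R\lesssim1$ and $v\lesssim p$. The total sampling error, divided by $p$, is $O(\zeta)$ in each group and $O(L\zeta)$ in spectral norm. Combine this with \eqref{eq:meanop} and \eqref{eq:meancol}, and multiply each group by $I-P_g$. Since $A_g^*C_g=P_g^*A_g$, this proves \eqref{eq:err}. \qed

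\subsection*{The refitted network}
\emph{Formula for the gradient.} Put $\delta=\|T\|_\diamond$, $\nu=\min(1,\sqrt\ell\delta)$ and $q=\min(\eps,\sqrt\ell\delta)$. Let
\[
V_g=(I-P_g)A_g^*=A_g^*-A_gC_g^T=-(I-P_g)T_g .
\]
Then $\|V\|_{\max}\le\min(1,\delta)$, $\|V\|\le2L$ and $\sqrt p\|V\|\le\sqrt\ell\delta$. By \eqref{eq:chern}, it is likely that $\|V_S\|\lesssim\sqrt\ell\delta$. We add this to the definition of a good support. Since also $\|V_S\|\le4$, good supports have $\|V_S\|\lesssim\nu$.

For good $S$, let $Q=(A_S^TA_S)^{-1}A_S^TV_S$. The matrix $A^TV=H'-HC^T$ has zero diagonal blocks, and
\begin{equation}\label{eq:Q}
Q=A_S^TV_S-H_{S,S}Q .
\end{equation}
It follows that $\|Q\|\lesssim q$, and that the block rows, block columns and diagonal blocks of $Q$ satisfy
\begin{equation}\label{eq:Qb}
\|Q_{g\cdot}\|\lesssim\|H_{g,S}\|+\|H'_{g,S}\|,\qquad
\|Q_{\cdot g}\|\le2\|A_{S\setminus g}^TV_g\|,\qquad
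\|Q_{gg}\|\le\|H_{g,S}\|\|Q_{\cdot g}\| .
\end{equation}
The least-squares code and residual on the true support are
\[
\hat x=(C^T+Q)x,\qquad r=(V_S-A_SQ)x .
\]
Let $\Omega$ be the event that $S$ is good, the conclusion of Lemma~\ref{lem:supp} holds, and $\max_g\|\hat x_g\|\lesssim1$. It is likely, by \eqref{eq:Qb}, \eqref{eq:good} and \eqref{eq:conc}. On $\Omega$ the active set equals $S$ and is locally constant in $A$. Since $A_S^Tr=0$, the encoder contributes nothing to the derivative, and the negative gradient is $r\hat x^T$. Its $g$-th group is orthogonal to $A_g$.

\emph{The mean.} For good $S$,
\begin{equation}\label{eq:refmean}
\E[r\hat x^T\mid S]=V_SC_{S,S}-A_SQ(C_{S,S}+Q^T)+V_SQ^T .
\end{equation}
Averaged over all supports, the first term is $pVC$, and $V_gC_g=(I-P_g)P_g^*A_g$ is the required main term. Every quantity that we truncate is bounded by $\nu e^{O(\ell)}$, so truncation costs $\nu$ times a negligible amount. By \eqref{eq:avg}, the other terms of \eqref{eq:refmean} have mean $O(pqL)$ in spectral norm.

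To bound their $g$-th group, it suffices to test against unit vectors $v$ orthogonal to $A_g$. The result is
\[
-v^TA_SQ_{\cdot g}C_g-v^TA_SQQ_{g\cdot}^T+v^TV_gQ_{gg}^T+v^TV_{S\setminus g}Q_{g,S\setminus g}^T .
\]
By \eqref{eq:pair} and \eqref{eq:Qb}, the root mean squares under $\E_g$ are $O(\sqrt\vartheta)$ for $A_S^Tv$, $H_{g,S}$ and $Q_{g\cdot}$. They are $O(\sqrt\vartheta\|V_g\|)$ for $Q_{\cdot g}$ and at most $\sqrt p\|V\|$ for $V_{S\setminus g}^Tv$. By Cauchy--Schwarz, the mean of the display has norm
\[
O\big(\vartheta\|V_g\|+\vartheta q+\sqrt{\vartheta p}\,\|V\|\big)\lesssim\min(\vartheta,\eps\delta),
\]
where we used $\vartheta\le\eps^2/\ell$.

\emph{Sampling.} Lemma~\ref{lem:samp} applies to $f=r1_\Omega$ and $h=\hat x1_\Omega$, with the present $\nu$ and with $\Lambda=\|V\|+qL$. Indeed, for good $S$ we have $\|r\|\le\|V_S\|\|x\|$ and
\[
\E[(v^Tr)^2\mid S]\lesssim\|V_S^Tv\|^2+q^2\|A_S^Tv\|^2,\qquad \|\E[\hat x\hat x^T\mid S]\|\lesssim1 .
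\]
Hence it is likely that
\[
\|E\|_{\max}\lesssim\min(\vartheta,\eps\delta)+\nu\zeta,\qquad \|E\|\lesssim qL+\zeta(\nu+\|V\|).
\]
These bounds imply \eqref{eq:err}. They also give $\|E\|_{\max}\lesssim\eps\delta$, because $\sqrt\ell\zeta\le\eps$, and $\sqrt{p/\ell}\|E\|\lesssim(\sqrt\vartheta+\zeta)\delta\lesssim\eps\delta$. \qed

\section*{Appendix C: Convergence proofs}

\subsection*{One step}
Following the tangents of the principal angles is a standard device for noisy subspace iterations; see \citet{HP14}. We need the additional fact that the contraction acts on the right.

\begin{lemma}\label{lem:one}
Let $A$ be $\eps$-regular and $\|E\|_{\max}\le\alpha/8$. Let $T^+$ be the graph coordinates of the groups $\tilde A_g=A_g+\eta(I-P_g)P_g^*A_g+\eta E_g$. Then
\[
T^+=TM+\eta\tilde E ,
\]
where $M$ is block diagonal, $\|M\|\le1-\eta/4$, $\|\tilde E\|_{\max}\lesssim\|E\|_{\max}$, and $\|\tilde E\|\lesssim\|E\|+L\|E\|_{\max}$.
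\end{lemma}
\begin{proof}
Drop the index $g$ and put $X=I-\eta CC^T$. Then $0\preceq X\preceq I$ and $X+\eta I\succeq I$. Since $(I-P)P^*A=A^*C-AC^TC$,
\[
\tilde AC^{-1}=(A^*+T)X+\eta A^*+\eta EC^{-1}.
\]
Multiplying by $A^{*T}$ gives $Y=(I+\Delta)(X+\eta I)$, where $\Delta=\eta A^{*T}EC^{-1}(X+\eta I)^{-1}$ has norm at most $\eta/4$. So $Y$ is invertible, and
\begin{equation}\label{eq:Tplus}
T^+=\big(TX+\eta(I-P^*)EC^{-1}\big)Y^{-1}.
\end{equation}
Here $\|XY^{-1}\|\le(1+\eta)^{-1}(1-\eta/4)^{-1}\le1-\eta/4$ and $\|C^{-1}Y^{-1}\|\le3/\alpha$. The fact at the start of Appendix B gives the bound on $\|\tilde E\|$.
\end{proof}

\subsection*{Proofs of Theorems \ref{thm:nbhd} and \ref{thm:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:nbhd}]
The argument uses only \eqref{eq:err}, so it applies to both networks. Let $\rho=1-\eta/8$, and let $L_k$ be the value of $L$ at step $k$. We show by induction that every iterate is $\eps$-regular. This holds for $A^0$. Moreover $\|T^0\|_{\max}\le1/\alpha$, and $T^0=A^0(C^0)^{-1}-A^*$ has norm $O(L_0)$.

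Suppose that $A^0,\dots,A^{k-1}$ are $\eps$-regular and that \eqref{eq:err} held at these steps. Each step fails with conditional probability at most $e^{-10\ell}$. Since $L_j\le\|A^*\|+\|T^j\|$, Lemma~\ref{lem:one} gives
\[
\|T^{j+1}\|\le(1-\eta/4)\|T^j\|+O(\eta\eps L_j)\le\rho\|T^j\|+O(\eta\eps\|A^*\|).
\]
Therefore, for $j\le k$,
\begin{equation}\label{eq:Top}
\|T^j\|\le\rho^j\|T^0\|+O(\eps\|A^*\|),\qquad pL_j^2\lesssim\theta+\rho^jc/\ell .
\end{equation}
Iterating Lemma~\ref{lem:one} also gives $T^k=T^0M^{(k)}+R^k$. Here $M^{(k)}$ is block diagonal with norm at most $\rho^k$, and
\begin{equation}\label{eq:Tcol}
\|R^k\|_{\max}\lesssim\sum_{j<k}\eta\Big(1-\frac\eta4\Big)^{k-1-j}\Big(\theta+\zeta+\rho^j\frac c\ell\Big)\lesssim\theta+\zeta+\rho^k\frac c\ell .
\end{equation}

We check the three conditions of regularity for $A^k$. First,
\[
\sigma_{\min}(C_g^k)^{-1}=\sqrt{1+\|T_g^k\|^2}\le\sqrt{1+\|T_g^0\|^2}+\|R_g^k\|\le2/\alpha .
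\]
Second, \eqref{eq:Top} gives $pL_k^2\lesssim\eps^4/\ell$, which is below $\eps^2/\ell$. Third,
\[
A_g^k=(A_g^*+T_g^0M_g^{(k)}+R_g^k)C_g^k=A_g^*W_g+A_g^0W'_g+O(c/\ell)
\]
for some $W_g,W_g'$ of norm $O(1)$. By Assumptions 2 and 3, all the required coherences are $O(c/\ell)$, which is below $\eps/\ell$. This closes the induction. The theorem follows from $\dist(A^k,A^*)\le\rho^k/\alpha+\|R^k\|_{\max}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{The first pass.} The first $k_0$ batches are independent, so the preceding induction applies. Theorem~\ref{thm:grad} and Lemma~\ref{lem:one} now give
\[
\|T^{k+1}\|_\diamond\le(1-\eta/4+O(\eta\eps))\|T^k\|_\diamond\le\rho\|T^k\|_\diamond .
\]
Since $\|T^0\|_\diamond\le2/\alpha$, we get $\|T^k\|_F\le(2\sqrt m/\alpha)\rho^k$ for $k\le k_0$. As $\rho^{k_0}\le e^{-4\ell}$, it follows that $\|T^{k_0}\|_F\le\Gamma^{-2}$.

\emph{A property of each batch.} Let $\Pi_S^*$ be the projector onto the range of $A_S^*$. On the space $\mathcal T=\{T:A_g^{*T}T_g=0\text{ for all }g\}$ with the Frobenius inner product, define
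\[
\mathcal H(T)=\frac1{pN}\sum_{i=1}^N(I-\Pi_{S_i}^*)\,Tx_ix_i^T ,
\]
where $(S_i,x_i)$ are the supports and codes of the batch. This is the mean of $N$ independent positive semidefinite operators on $\mathcal T$, each of norm at most $B_{\max}^2\Gamma$. Moreover,
\[
\langle T,\E\mathcal H(T)\rangle=\sum_g\big(\|T_g\|_F^2-\E_g\|\Pi_S^*T_g\|_F^2\big).
\]
The matrix $A^*$ is itself $\eps$-regular. On its good supports, $\|\Pi_S^*T_g\|_F^2\le2\|A_{S\setminus g}^{*T}T_g\|_F^2$. By \eqref{eq:pair}, $\|\E\mathcal H-I\|\lesssim\theta$. Bernstein's inequality, with $R,v\lesssim\Gamma$, shows that $\|\mathcal H-\E\mathcal H\|\lesssim\zeta$ is likely.

So, except with probability $k_0e^{-10\ell}$, every batch has $\|\mathcal H-I\|\le1/4$, and all its examples have good supports and satisfy the conclusion of Lemma~\ref{lem:supp} at $A=A^*$. This event does not involve the iterates. The rest of the proof is deterministic.

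\emph{Later passes.} Let $\tau=\|T\|_F\le\Gamma^{-2}$. The updated subspaces do not depend on the current bases, so we may take $C_g=(I+T_g^TT_g)^{-1/2}$. Then $\|A-A^*\|\lesssim\tau$. Every $\|A_g^Ty\|$ is within $O(\sqrt\gamma\tau)<\lambda/2$ of its value at $A^*$, so $\hat S=S$ for all training examples.

Let $\Pi_S$ be the projector onto the range of $A_S$. Since $A_S^*$ is well conditioned, $\|\Pi_S-\Pi_S^*\|\lesssim\tau$ and $\|\hat x-x\|\lesssim\sqrt\gamma\tau$. The range of $A_S$ equals that of $A_S^*+T_S$, so $r=-(I-\Pi_S)Tx$. Hence, in Frobenius norm,
\[
-\tfrac1p\nabla\mathcal L(A)=-\mathcal H(T)+O(\Gamma\tau^2).
\]
Multiply the matrix inside $\orth$ in \eqref{eq:step} by $C^{-1}=I+O(\tau^2)$. The result is $A^*+T-\eta\mathcal H(T)+O(\eta\Gamma\tau^2)$. Because $T-\eta\mathcal H(T)$ lies in $\mathcal T$,
\[
\|T^+\|_F\le\|T-\eta\mathcal H(T)\|_F+O(\eta\Gamma\tau^2)\le\big(1-\tfrac34\eta+O(\eta/\Gamma)\big)\tau\le\rho\tau .
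\]
This holds for each of the $k_0$ batches, so it can be iterated indefinitely.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:bias}}
Let $k\ge k_0$ and $\kappa=\theta+\zeta$. Choose the signs of the columns so that $C_g>0$. By \eqref{eq:Top} and \eqref{eq:Tcol},
\[
\|T\|_{\max},\ \|A-A^*\|_{\max}\lesssim\kappa,\qquad \|A-A^*\|\lesssim\eps\|A^*\| .
\]
In particular $\vartheta\lesssim\theta$. Put $B=A^TA^*$. On $\Omega$ we have $u=(B_{S,S}-\lambda I)x$ and $w=H_{S,S}u$. Substitute these expressions into \eqref{eq:Z}, remove the truncation at negligible cost, and average. This gives
\begin{align*}
p^{-1}\E[Z_g1_\Omega]={}&B_{gg}A_g^*+p_2\sum_{h\ne g}\Big\{B_{gh}A_h^*-\big[(B_{hh}-\lambda)B_{gh}+(B_{gg}-\lambda)B_{hg}\big]A_h\\
&\hspace{8em}-H_{gh}\big[(B_{hh}-\lambda)A_h^*+B_{hg}A_g^*\big]\Big\}+O(\theta^2).
\end{align*}
The remainder comes from the sums of $A_hB_{hj}B_{gj}$ and $H_{gh}B_{hj}A_j^*$ over distinct $h,j\ne g$. Each sum is a matrix product of norm at most $2L^4$, and it carries a probability of at most $p^2$.

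Each displayed sum over $h$ is a product of two factors of norm $O(L)$. Replacing $A$ by $A^*$ changes each factor by $O(\eps L)$. After this replacement, the term with $p_2$ becomes
\[
(3\lambda-2)p_2\sum_{h\ne g}A_h^*A_h^{*T}A_g^*
\]
plus an $O(\theta)$ multiple of $A_g^*$. Multiply by $I-P_g=I-P_g^*+O(\kappa)$ and add the sampling error. We obtain $E_g=\beta_g+O(\eps\theta+\zeta)$.

In \eqref{eq:Tplus} we now have $C=1+O(\kappa^2)$, $X=1-\eta+O(\eta\kappa^2)$ and $Y=1+O(\eta\kappa)$. Since $\kappa^2\lesssim\eps\theta+\zeta$,
\[
T_g^+-\beta_g=(1-\eta)(T_g-\beta_g)+O\big(\eta(\eps\theta+\zeta)\big).
\]
Iterating for at least $k_0$ further steps proves the claim. \qed

\section*{Appendix D: Initialization}

We prove Theorem~\ref{thm:init}. Let $L=\|A^*\|$ and $\eps_1=c/(L\ell^{5/2})$. The hypotheses say that $A^*$ is $\eps_1$-regular.

\emph{The span of one support.} Let $\Sigma=\E yy^T=pA^*A^{*T}$. For $v\in\R^n$ define
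\[
M(v)=\frac1p\,\E[(v^Ty)^2yy^T]-\frac{p_2}{p^2}\big[(v^T\Sigma v)\Sigma+2\Sigma vv^T\Sigma\big].
\]
Expand the fourth moment. By symmetry, a term survives only if it involves one group four times or two groups twice each. Two given groups are both active with probability $pp_2$, so the correction cancels the terms of the second kind exactly. This leaves
\[
M(v)=\sum_gA_g^*\,\Xi(A_g^{*T}v)\,A_g^{*T},\qquad
\Xi(a)=\E_g[(a^Tx_g)^2x_gx_g^T]-p_2\big(\|a\|^2I+2aa^T\big).
\]
By \eqref{eq:nondeg} and $p_2\le c$, we have $(2K)^{-1}\|a\|^2I\preceq\Xi(a)\preceq K^4\|a\|^2I$.

Take $v$ to be an example with support $S$. By Lemma~\ref{lem:supp}, it is likely that $\|A_g^{*T}v\|\ge B_{\min}/2$ on $S$ and $\|A_g^{*T}v\|\lesssim\eps_1$ off $S$. The groups in $S$ then contribute a positive semidefinite matrix with the same range as $A_S^*$ and with nonzero eigenvalues $\gtrsim1$. The other groups contribute a matrix of norm $O(L^2\eps_1^2)$. By Hoeffding's inequality, polynomially many examples estimate all second and fourth moments of $y$ to any fixed inverse-polynomial accuracy. Let $\hat\Pi$ project onto the top $\gamma d$ eigenvectors of the estimated $M(v)$. The Davis--Kahan theorem gives $\|\hat\Pi-\Pi_S^*\|\lesssim c/\ell^2$.

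\emph{Intersecting spans.} Let $j$ be the least integer with $\Gamma p^j\le1/2$. Then $j\le\ell$ and $p^j\ge1/(2\Gamma^2)$. A trial draws $j$ examples, with supports $S_1,\dots,S_j$, and forms the product $\hat\Pi_1\cdots\hat\Pi_j$.

Given its size, the union $U$ of the supports is uniform, and $|U|\le\ell\gamma$. Apply Proposition~\ref{prop:cond} with sparsity $|U|$ and parameter $\eps_1\sqrt\ell$. It is likely that $A_U^*$ is within $O(\eps_1\sqrt\ell)$ of its polar factor $W$, which has orthonormal columns. Each $\Pi_{S_i}^*$ is then within $O(\eps_1\sqrt\ell)$ of $W_{S_i}W_{S_i}^T$. The product of the latter projectors is $W_JW_J^T$, where $J=\bigcap_iS_i$. Therefore
\[
\|\hat\Pi_1\cdots\hat\Pi_j-\Pi_J^*\|\lesssim\ell\big(c/\ell^2+\eps_1\sqrt\ell\big)\lesssim c/\ell .
\]
Accept the trial if exactly $d$ singular values of the product exceed $1/2$. This happens precisely when $J$ is a singleton $\{g\}$. The top $d$ left singular vectors then give a projector $\hat P_g$ with $\|\hat P_g-P_g^*\|\lesssim c/\ell$.

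For each $g$,
\[
\Pr(J=\{g\})\ge p^j(1-\Gamma p_2^j)\ge\frac1{4\Gamma^2},
\]
so $O(\Gamma^2\ell)$ trials likely find every group. Distinct true projectors are at distance at least $\sqrt{1-\mu^2}$. We can thus remove duplicates by discarding any estimate within $1/2$ of one already kept.

\emph{Refinement.} For $h\ne g$ we have $\|\hat P_gA_h^*\|\lesssim c/\ell$. For a fresh example, \eqref{eq:chern} and \eqref{eq:conc} show that $\|\hat P_g(y-A_g^*x_g)\|\lesssim c$ is likely. Hence, on polynomially many fresh examples, it is likely that the test $\|\hat P_gy\|>\lambda$ decides correctly whether $g\in S$. Now
\[
\E[1_{\{g\in S\}}yy^T]-p_2\Sigma=p(1-p_2)P_g^* .
\]
Estimate the left side from these examples, and let $A_g^0$ consist of its top $d$ eigenvectors. Polynomially many examples give $\|A_g^0-A_g^*\|\le\Gamma^{-2}$ after a rotation. Then $\sigma_{\min}(A_g^{*T}A_g^0)\ge1/2$, the coherences are at most $\mu+2\Gamma^{-2}\le c/\ell$, and $p\|A^0\|^2\le4\theta\le c/\ell$. This is Assumption 3. \qed

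\end{document}
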